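\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Quickest Inference of Susceptible-Infected Cascades:\\ A Short Proof via Gambler's Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sridhar, Routtenberg and Poor proposed a sequential procedure that locates a Susceptible-Infected cascade in a bounded-degree network from unreliable diagnostic tests, and they bounded its stopping time and its error. We give a short proof of their main theorem, with the same procedure, hypotheses and constants. The proof follows the score of each vertex separately, as a random walk. The score of the source climbs by the law of large numbers, while the gambler's ruin bound keeps all distant scores low. Together these facts give one inequality, from which both speed and accuracy can be read off. The same argument lowers the constant $15$ in the theorem to any number above $3/2$.
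\end{abstract}

\section{Introduction}

An epidemic, a rumor or a piece of malware is easiest to contain while it occupies a small part of a network. This is also when it is hardest to find, since erroneous test results from the rest of the network far outnumber the true positives. An observer must therefore pool evidence over space and time, and decide when there is enough of it to act.

Sridhar, Routtenberg and Poor \cite{SRP} gave a procedure for this task when the cascade is a Susceptible-Infected (SI) process with heterogeneous rates on a graph of bounded degree. Each of $n$ candidate sources is scored by the test results in a growing ball around it, and sampling ends when one candidate leads all distant candidates by a margin of order $\log n$. Their main theorem says that this happens by the time the score of the true source comprises a constant times $\log n$ signals, that the winner is near the source, and that a ball around the winner covers the cascade.

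The proof in \cite{SRP} uses twelve lemmas and studies the \emph{difference} of two scores. Conditionally on the cascade, each difference is decomposed into an i.i.d.\ sum and a correction. Two separate analyses follow. Speed comes from Bernstein's inequality and a growth estimate for the number of signals, and accuracy comes from an exponential martingale and optional stopping.

In this paper, we show that it is easier to study the scores \emph{one at a time}. The score of a vertex far from the source is a random walk with negative drift. By the gambler's ruin bound, it is likely that none of these walks ever reaches two thirds of the margin. The score of the source is common to all the comparisons, so it need not enter the union bound over candidates, and the law of large numbers is enough to control it. Both estimates hold at all times simultaneously. They combine into the single inequality \eqref{eq:key}, which gives speed at one value of $t$ and accuracy at another. The decomposition, Bernstein's inequality, the growth estimate and the optional stopping argument are no longer needed.

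\subsection{Related work}

The model, the procedure, Theorem \ref{thm:main} and Corollary \ref{cor:size} are due to \cite{SRP}, whose proof is the only earlier one we know of. We retain three of its ideas: confining the cascade between two balls by counting paths, noting that the procedure cannot stop early, and passing from the source to the full spread by the triangle inequality. Path counting is a standard tool in first passage percolation \cite{ADH}. We carry it out with a Laplace transform, where \cite{SRP} uses the Gamma density and Stirling's formula.

Earlier, Sridhar and Poor \cite{SP20,SP21,SP23} treated deterministic cascades, mainly on trees and lattices. The analysis of pairwise differences, with one argument for speed and another for accuracy, already appears in \cite{SP20}. Related problems include the quickest detection of a cascade \cite{ZVLT} and source estimation from one exact snapshot \cite{SZ}.

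Our tools are classical. The ruin bound can be found in \cite[Chapter XIV]{Feller}, and it is a case of Wald's error bound for sequential tests \cite{Wald}. It is also a familiar idea to apply such a bound to every false hypothesis while using only the drift of the true one. See, e.g., Polyanskiy, Poor and Verd\'u on feedback codes \cite{PPV}, or Malloy and Nowak for a related use in sparse recovery \cite{MN}. Our contribution is to observe that this idea suffices for the procedure of \cite{SRP}, even though its stopping rule is phrased through pairwise differences.

\subsection{Paper organization}

Sections \ref{sec:notation} and \ref{sec:models} fix the notation, the model and the procedure. The results are stated in Section \ref{sec:performance}, and Section \ref{sec:conclusion} has closing remarks. Appendix \ref{app:cascade} treats the cascade, Appendix \ref{app:scores} treats the scores, and Appendix \ref{app:main} completes the proofs.

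\section{Notation}
\label{sec:notation}

Logarithms are natural. Throughout, $G$ is a connected graph with graph distance $\dist$ and maximum degree $\Delta$, where $2\le\Delta<\infty$. We write $\diam(U)$ for the largest distance between two vertices of a finite set $U$. For real $x\ge0$, let $\cN_v(x):=\{w:\dist(v,w)\le x\}$. Each vertex of this ball is reached from $v$ in $\lfloor x\rfloor$ moves that either stay put or cross an edge, so
\begin{equation}
\label{eq:ball}
|\cN_v(x)|\le(\Delta+1)^x .
\end{equation}

\section{Models and Methods}
\label{sec:models}

This section recalls the setting of \cite{SRP}, dropping the superscripts $\alpha,\beta$ used there.

\subsection{Cascade model}

Each edge $uv$ has a rate $\lambda_{uv}\in[\lambda_{min},\lambda_{max}]\subset(0,\infty)$. The affected set $\cC(t)$ grows in continuous time from $\cC(0)=\{v^*\}$, with an affected vertex $u$ passing the cascade to each neighbor $v$ at rate $\lambda_{uv}$. We use the usual construction of this process \cite{Richardson}, \cite[Chapter 6]{ADH}. Give the edges independent weights $X_{uv}\sim\mathrm{Exp}(\lambda_{uv})$, and let $X(P)$ be the total weight of a self-avoiding path $P$. Then $w\in\cC(t)$ exactly when the infimum of $X(P)$ over paths from $v^*$ to $w$ is at most $t$.

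The cascade eventually advances at a speed between
\begin{equation}
\label{eq:ab}
\alpha:=\frac{\lambda_{min}}{12\log\Delta}
\qquad\text{and}\qquad
\beta:=3\Delta\lambda_{max}.
\end{equation}
We need the following variant of \cite[Proposition III.1]{SRP}, which is proved in Appendix \ref{app:cascade}.

\begin{proposition}
\label{prop:cascade}
For $k\ge1$, let $\cE_k$ be the event that
\[
\cN_{v^*}(\alpha t)\subseteq\cC(t)\subseteq\{w:\dist(v^*,w)<\beta t\}
\]
for all integers $t\ge k$. Then $\p(\cE_k)\to1$ as $k\to\infty$, uniformly in $v^*$.
\end{proposition}

\subsection{Observation model}

Fix $p\in(0,1]$ and $\epsilon\in(0,1/2)$. At each time $s=0,1,2,\dots$, each vertex $w$ is tested with probability $p$, and a test errs with probability $\epsilon$, independently of everything else. The signal $Y_w(s)$ is $+1$ for a positive result, $-1$ for a negative result, and $0$ if there is no test. Equivalently,
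\begin{equation}
\label{eq:signal}
Y_w(s)=
\begin{cases}
\phantom{-}\xi_w(s) & \text{if } w\in\cC(s),\\
-\xi_w(s) & \text{if } w\notin\cC(s),
\end{cases}
\end{equation}
where $\xi_w(s)$ is $+1$ for a correct test, $-1$ for a wrong test, and $0$ for no test. The $\xi_w(s)$ are i.i.d., and their law $Q^+$ gives these three values the masses $p(1-\epsilon)$, $p\epsilon$ and $1-p$. We set
\[
\mu:=\E[\xi_w(s)]=p(1-2\epsilon),
\qquad
L:=\log\frac{1-\epsilon}{\epsilon}.
\]

\subsection{Source estimation}

The observer knows a finite set $U$ of candidates that contains $v^*$. Let $n:=|U|$ and define the margin
\[
\tau:=\frac{2\log n}{L}.
\]
The \emph{score} of $v\in U$ at an integer time $t\ge0$ is
\[
Z_v(t):=\sum_{s=0}^t\ \sum_{w\in\cN_v(\alpha s)}Y_w(s).
\]
Call $u,v\in U$ \emph{rivals at time $t$} if $\dist(u,v)\ge(\alpha+\beta)t$. A candidate $v$ \emph{wins at time $t$} if
\begin{equation}
\label{eq:win}
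Z_v(t)-Z_u(t)\ge\tau\quad\text{for each of its rivals $u$ at time $t$}.
\end{equation}
The procedure stops at the first time $T$ at which some candidate wins, and it returns any winner $\widehat v$.

\begin{remark}
\label{rem:cutoff}
Condition \eqref{eq:win} is vacuous for a candidate with no rivals. For this reason, \cite{SRP} cuts the procedure off, with an arbitrary output, if there is no winner by time $\diam(U)/(\alpha+\beta)$. Our proof applies with or without this cutoff.
\end{remark}

\subsection{From source estimation to full cascade estimation}

The estimate of the affected set is the ball
\[
\widehat\cC(T):=\cN_{\widehat v}\big((\alpha+2\beta)T\big).
\]
Its radius allows $(\alpha+\beta)T$ for the error in $\widehat v$ and $\beta T$ for the spread from the source.

\section{Performance analysis}
\label{sec:performance}

As in \cite{SRP}, the guarantees concern infinite networks.

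\begin{assumption}
\label{ass:graph}
The graph $G$ is infinite and connected, and its degrees are bounded.
\end{assumption}

The number of signals in the score $Z_v(t)$ is
\[
f_v(t):=\sum_{s=0}^t|\cN_v(\alpha s)|.
\]
Its inverse is $F_v(z):=\min\{t\in\mathbb{Z}_{\ge0}:f_v(t)\ge z\}$.\footnote{The rounding is left implicit in \cite{SRP}. The proof there evaluates the scores at time $F_v(z)$ and uses $f_v(F_v(z))\ge z$, in agreement with this definition.} In what follows, the graph, the rates, $p$ and $\epsilon$ are fixed, and all limits are uniform in the choice of $U$ and of $v^*\in U$.

\begin{theorem}[{\cite[Theorem IV.2]{SRP}}]
\label{thm:main}
Suppose that Assumption \ref{ass:graph} holds, take $\alpha,\beta$ from \eqref{eq:ab}, and put
\[
t^*:=F_{v^*}\left(\frac{15\log n}{p(1-2\epsilon)^2}\right).
\]
As $n=|U|\to\infty$, with probability $1-o(1)$,
\begin{enumerate}
\item $T\le t^*$;
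\item $\dist(v^*,\widehat v)\le(\alpha+\beta)t^*$;
\item $\cC(T)\subseteq\widehat\cC(T)$.
\end{enumerate}
\end{theorem}

All three items come from one estimate. With high probability, at every time $t$ after a short initial period, every rival $u$ of the source satisfies
\begin{equation}
\label{eq:key}
Z_{v^*}(t)-Z_u(t)>\frac{\mu}{2}f_{v^*}(t)-\tau .
\end{equation}
The right side is never below $-\tau$, so no rival of the source can win. At time $t^*$ it exceeds $\tau$, so the source itself wins by then.

When balls of equal radius have polynomially comparable sizes, the theorem confines the cascade to a set of polylogarithmic size.

\begin{corollary}[{\cite[Corollary IV.3]{SRP}}]
\label{cor:size}
In the setting of Theorem \ref{thm:main}, suppose that for some $q,r\ge1$ we have $|\cN_u(x)|\le q|\cN_v(x)|^r$ for all vertices $u,v$ and all $x\ge0$. Then $|\widehat\cC(T)|\le(\log n)^c$ with probability $1-o(1)$, where $c$ depends only on $\alpha,\beta,r$.
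\end{corollary}

The proof of the theorem has room to spare, and adjusting its three numerical parameters gives a sharper bound. Here $\mu L$ is the Kullback--Leibler divergence between the signal laws of an affected and an unaffected vertex.

\begin{corollary}
\label{cor:constant}
For each fixed $\kappa>3$, Theorem \ref{thm:main} remains true with
\[
t^*:=F_{v^*}\left(\frac{\kappa\log n}{\mu L}\right).
\]
In particular, $15$ may be replaced by any constant above $3/2$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

Once the cascade is confined between two balls, the guarantees of \cite{SRP} reduce to two textbook facts about a biased random walk. The law of the cascade enters only through Proposition \ref{prop:cascade}, so the argument applies to any growing set with that property. We have not determined whether the constant $3$ in Corollary \ref{cor:constant} is the best possible for this procedure over all graphs of bounded degree.

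\appendices

\section{Proof of Proposition \ref{prop:cascade}}
\label{app:cascade}

Since $\E[e^{\theta X_{uv}}]=\lambda_{uv}/(\lambda_{uv}-\theta)$ for $\theta<\lambda_{uv}$, every edge satisfies
\[
\E\big[e^{\lambda_{min}X_{uv}/2}\big]\le2,
\qquad
\E\big[e^{-\beta X_{uv}}\big]\le\frac{1}{3\Delta}.
\]
Fix an integer $t\ge1$, and choose a shortest path from $v^*$ to each vertex of $\cN_{v^*}(\alpha t)$. If the first inclusion fails at time $t$, one of these paths has weight above $t$. By \eqref{eq:ball} and Markov's inequality, this has probability at most
\[
(\Delta+1)^{\alpha t}\,2^{\alpha t}e^{-\lambda_{min}t/2}
=\left(\frac{2(\Delta+1)}{\Delta^6}\right)^{\alpha t}\le2^{-\alpha t}.
\]
If the second inclusion fails at time $t$, some path from $v^*$ with exactly $m=\lceil\beta t\rceil$ edges has weight at most $t$. There are at most $\Delta^m$ paths of this length, so by Markov's inequality this has probability at most
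\[
\Delta^m(3\Delta)^{-m}e^{\beta t}\le(e/3)^{\beta t}.
\]
Both bounds are summable in $t$ and do not depend on $v^*$. A union bound over $t\ge k$ finishes the proof. \qed

\section{Properties of the score functions}
\label{app:scores}

For $v\in U$, list the variables $\xi_w(s)$ with $s\ge0$ and $w\in\cN_v(\alpha s)$ in order of increasing $s$, breaking ties in a fixed way. Let $S_v(m)$ be the sum of the first $m$ of them. Each $S_v$ is a random walk from $0$ with step law $Q^+$. We will not need any independence between different walks.

\begin{lemma}
\label{lem:scores}
On $\cE_k$, for every integer $t\ge k$ and every rival $u$ of $v^*$ at time $t$,
\begin{align*}
Z_{v^*}(t)&\ge S_{v^*}(f_{v^*}(t))-2f_{v^*}(k),\\
Z_u(t)&=-S_u(f_u(t)).
\end{align*}
\end{lemma}

\begin{proof}
We apply \eqref{eq:signal} term by term. In $Z_{v^*}(t)$, each term with $s\ge k$ comes from an affected vertex and equals $\xi_w(s)$. There are at most $f_{v^*}(k)$ other terms, and each is at least $\xi_w(s)-2$. In $Z_u(t)$, each term has $\dist(v^*,w)\ge(\alpha+\beta)t-\alpha s\ge\beta t$. Thus $w$ lies outside $\cC(t)\supseteq\cC(s)$, and the term equals $-\xi_w(s)$.
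\end{proof}

We use two standard facts about these walks.

\begin{lemma}
\label{lem:walk}
Let $S$ be a random walk from $0$ with step law $Q^+$.
\begin{enumerate}
\item[(a)] For $x>0$, we have $\p(\inf_m S(m)\le-x)\le e^{-Lx}$.
\item[(b)] For $\nu<\mu$, the probability that $S(m)\ge\nu m-k$ for all $m\ge0$ tends to $1$ as $k\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the gambler's ruin bound. Let $h=\lceil x\rceil$. A sequence of steps that ends at its first visit to $-h$ is exactly $e^{-Lh}$ times as likely as its mirror image. The mirror images are disjoint ways of first reaching $h$, so their probabilities sum to at most $1$.

For (b), the strong law of large numbers gives $S(m)/m\to\mu$, so $\inf_m(S(m)-\nu m)$ is almost surely finite.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and its corollaries}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
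Since $L=2\tanh^{-1}(1-2\epsilon)\ge2(1-2\epsilon)$, the definition of $t^*$ gives
\begin{equation}
\label{eq:tstar}
\mu f_{v^*}(t^*)\ge\frac{15\log n}{1-2\epsilon}\ge15\tau .
\end{equation}
Assumption \ref{ass:graph} gives $|\cN_{v^*}(\alpha s)|\ge\alpha s$, so $f_{v^*}(t)\ge\alpha t^2/2$ and $t^*=O(\sqrt{\log n})$. Fix an integer $k\ge1$ and let $b:=\sup_v f_v(k)$, the supremum being over all vertices of $G$; it is finite by \eqref{eq:ball}. For all large $n$ we then have
\begin{equation}
\label{eq:large}
k+2b\le\tau/3
\qquad\text{and}\qquad
(\Delta+1)^{(\alpha+\beta)t^*}<n .
\end{equation}

\emph{The procedure does not stop early.}
By \eqref{eq:ball} and \eqref{eq:large}, no ball of radius $(\alpha+\beta)t^*$ contains $U$. Hence, up to and including time $t^*$, every candidate has a rival and the cutoff of Remark \ref{rem:cutoff} is not reached. Also $t^*>k$, because $f_{v^*}(t^*)\ge15\tau>b$. Up to time $k$, any two scores differ by at most $2b<\tau$. Therefore $T>k$.

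\emph{The main inequality.}
Suppose that $\cE_k$ holds and that, for all $m\ge0$ and all $u\in U$,
\begin{equation}
\label{eq:good}
S_{v^*}(m)\ge\frac{\mu}{2}m-k
\qquad\text{and}\qquad
S_u(m)>-\frac{2\tau}{3}.
\end{equation}
By Lemma \ref{lem:walk}(a), the second condition in \eqref{eq:good} fails with probability at most $ne^{-2L\tau/3}=n^{-1/3}$. By Proposition \ref{prop:cascade} and Lemma \ref{lem:walk}(b), the probability that $\cE_k$ or the first condition fails is at most some $\eta_k$, which does not depend on $U$ or $v^*$ and tends to $0$ as $k\to\infty$.

For every $t\ge k$ and every rival $u$ of $v^*$ at time $t$, Lemma \ref{lem:scores}, \eqref{eq:good} and \eqref{eq:large} now give
\begin{align*}
Z_{v^*}(t)-Z_u(t)
&>\frac{\mu}{2}f_{v^*}(t)-k-2b-\frac{2\tau}{3}\\
&\ge\frac{\mu}{2}f_{v^*}(t)-\tau ,
\end{align*}
which is \eqref{eq:key}.

\emph{The three items.}
Take $t=t^*$ in \eqref{eq:key}. By \eqref{eq:tstar} the right side exceeds $\tau$, so $v^*$ wins at time $t^*$. This is Item 1.

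Next take $t=T$. If $\widehat v$ and $v^*$ were rivals at time $T$, then \eqref{eq:win} for $\widehat v$ would give $Z_{v^*}(T)-Z_{\widehat v}(T)\le-\tau$, contradicting \eqref{eq:key}. Hence
\[
\dist(v^*,\widehat v)<(\alpha+\beta)T\le(\alpha+\beta)t^*,
\]
which gives Item 2. Since $T>k$, the event $\cE_k$ and the triangle inequality give Item 3:
\[
\cC(T)\subseteq\cN_{v^*}(\beta T)\subseteq\cN_{\widehat v}\big((\alpha+2\beta)T\big).
\]

For all large $n$, the three items thus hold with probability at least $1-\eta_k-n^{-1/3}$. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
We use the covering argument of \cite{SRP}. Let $z=O(\log n)$ be the argument of $F_{v^*}$ in the definition of $t^*$, and let $\rho:=\lfloor\alpha(t^*-1)\rfloor$. Then $|\cN_{v^*}(\rho)|\le f_{v^*}(t^*-1)<z$, so every ball of radius $\rho$ has at most $qz^r$ vertices. By induction on $j$, every ball of radius $j\rho$ has at most $(qz^r)^j$ vertices. Take $j:=\lceil2+2\beta/\alpha\rceil$. The preceding proof shows that $t^*\to\infty$, so $j\rho\ge(\alpha+2\beta)t^*$ for large $n$. When $T\le t^*$ and $n$ is large, it follows that $|\widehat\cC(T)|\le(qz^r)^j\le(\log n)^{rj+1}$.
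\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:constant}]
In place of \eqref{eq:tstar} we have $\mu f_{v^*}(t^*)\ge\kappa\tau/2$, and still $t^*=O(\sqrt{\log n})$. Choose $\delta\in(0,1/4)$ with $(1-\delta)\kappa\ge3+4\delta$. In \eqref{eq:large} and \eqref{eq:good}, replace $\tau/3$, $\mu/2$ and $2\tau/3$ by $\delta\tau$, $(1-\delta)\mu$ and $(1/2+\delta)\tau$, respectively. The bounds $t^*>k$ and $T>k$ follow as before, the term $n^{-1/3}$ becomes $n^{-2\delta}$, and \eqref{eq:key} becomes
\[
Z_{v^*}(t)-Z_u(t)>(1-\delta)\mu f_{v^*}(t)-(1/2+2\delta)\tau .
\]
The right side is always at least $-\tau$, and it is at least $\tau$ when $t=t^*$. These are the only properties of \eqref{eq:key} used to deduce the three items. The last assertion follows from $\mu L\ge2p(1-2\epsilon)^2$.
\end{proof}

\end{document}
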